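\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Tu}{\mathcal T^{\mathrm{unc}}}
\newcommand{\Tc}{\mathcal T^{\mathrm{con}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\supp}{\operatorname{supp}}

\title{The Oracle Complexity of Generalized-Smooth\\ Quasi-Sharp Variational Inequalities}
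\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dimension-free oracle complexity of variational inequalities whose operator is $\alpha$-symmetric $(L_0,L_1)$-smooth and $p$-quasi-sharp with modulus $\mu$, where $p\ge2$ and $L_0>0$. Monotonicity is not assumed. Our lower bounds cover all randomized algorithms and require a nondegeneracy condition on the constants. Without constraints and for $\alpha\le1$, reducing the distance to the solution set from $D$ to $\varepsilon\le D/8$ takes $\Theta(\int_\varepsilon^D\kappa(r)\,dr/r)$ evaluations, where $\kappa=\kappa(r)$ solves $\mu r^{p-2}\kappa=L_0+L_1(\mu r^{p-1}\sqrt\kappa)^\alpha$. For $\alpha=1$ and $p=2$ this is $\Theta(\frac{L_0}{\mu}\log\frac D\varepsilon+(L_1D)^2)$. A parameter-free extragradient method attains the bound, up to an additive logarithm of its initial stepsize. For constrained problems and for sums of $N$ generalized-smooth operators with bounded values at the solutions, our bounds match up to a doubly logarithmic factor, an additive term $N\log(D/\varepsilon)$ and, when $\alpha=1$, a constant in an exponent. In particular, if $\alpha=1$ and $L_1D$ exceeds a multiple of $\log N$, variance reduction saves at most a constant factor in reaching accuracy $D/8$ on unconstrained problems. Finally, for $\alpha>1$ the unconstrained complexity is finite below an explicit critical value of $D$ and infinite above it.
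\end{abstract}

\section{Introduction}\label{sec:intro}

Let $U\subseteq\R^m$ be nonempty, closed and convex, and let $F:U\to\R^m$ be continuous. The variational inequality (VI) asks for $u^*\in U$ with
\begin{equation}\label{eq:vi}
\langle F(u^*),u-u^*\rangle\ge0,\qquad u\in U.
\end{equation}
We write $U^*$ for its solution set and $D$ for a bound on the distance from the starting point to $U^*$. The extragradient method \citep{korpelevich} is the standard tool for Lipschitz operators, and recent work extends it to operators whose variation grows with their size. This paper asks how many evaluations such problems really need.

\paragraph{Generalized smoothness and quasi-sharpness.}
Given a nondecreasing function $\ell$, call $F$ \emph{$\ell$-smooth} if
\begin{equation}\label{eq:smooth}
\|F(u)-F(v)\|\le\ell\Bigl(\max_{w\in[u,v]}\|F(w)\|\Bigr)\|u-v\|,\qquad u,v\in U.
\end{equation}
The choice $\ell(g)=L_0+L_1g^\alpha$ is the $\alpha$-symmetric condition of \citet{chen}, which extends that of \citet{zhang}. General $\ell$ was introduced for minimization by \citet{li}. In place of monotonicity we assume \emph{$p$-quasi-sharpness},
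\begin{equation}\label{eq:sharp}
\langle F(u),u-u^*\rangle\ge\mu\dist^p(u,U^*),\qquad u\in U,\ u^*\in U^*.
\end{equation}

\paragraph{Extragradient methods and adaptive stepsizes.}
\citet{vankov} proved last-iterate rates under \eqref{eq:smooth} and \eqref{eq:sharp} with stepsizes that use the problem constants. Our starting point is the paper of \citet{chu}, whose method PF-AEG needs none of these constants. Its squared distance to $U^*$ decays linearly for $p\le2$ and as $O(k^{-2/(p-2)})$ for $p>2$. In both papers the constants in the rates depend on the largest operator norm along the run, which for $\alpha=1$ can be exponential in $L_1D$.

For monotone root-finding with $\alpha=1$ and known constants, \citet{choudhury} proved a residual bound in which $L_1$ costs only $O((L_1D)^2)$ iterations. The mechanism behind that result also drives our upper bound. Further stepsize rules for generalized-smooth operators appear in \citep{greenberg,yoon}, and parameter-free methods for locally Lipschitz monotone operators appear in \citep{malitsky,shen,ou}.

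\paragraph{Lower bounds.}
The closest complexity result is due to \citet{everest3}. For \emph{monotone} root-finding with $\alpha=1$ and residual accuracy $\varepsilon$, they obtain $1+L_0D/\varepsilon+(L_1D)^{6/5}$ up to a logarithmic factor. They also show that constrained problems need a further parameter, such as a bound on $\|F(u^*)\|$. We know of no lower bound that captures the role of $L_1$ and $\alpha$ in the quasi-sharp class.

\paragraph{Finite sums.}
Suppose that
\begin{equation}\label{eq:sum}
F=\frac1N\sum_{i=1}^NF_i .
\end{equation}
For Lipschitz components, variance reduction replaces the factor $N$ in the cost by $\sqrt N$ \citep{alacaoglu}. For monotone problems this is known to be optimal under mean-square smoothness, while the lower bounds under a common Lipschitz constant are weaker \citep{han,huang}. \citet{chu} propose a variance-reduced method for the case where $F$ and every $F_i$ are $\alpha$-symmetric, but do not establish a saving over full evaluations. Sums of generalized-smooth functions are studied in \citep{everest2} for convex minimization and in \citep{liang} for nonconvex minimization. The latter paper shows that smoothness of the components alone gives no dimension-free bound.

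\paragraph{Main contributions.}
We treat $p\ge2$ and $L_0>0$. The lower bounds hold for all randomized algorithms, in a dimension that grows with the number of evaluations. For $\alpha\le1$ they require $\varepsilon\le D/8$ and a nondegeneracy condition (Assumption~\ref{a:nondeg}), which for unconstrained problems is necessary up to a constant.
\begin{enumerate}[label=(\roman*)]
\item \textbf{The complexity of unconstrained problems.}
Let $\kappa(r)$ be the positive solution of
\begin{equation}\label{eq:kappa}
\mu r^{p-2}\kappa=\ell\bigl(\mu r^{p-1}\sqrt\kappa\bigr).
\end{equation}
For $\alpha\le1$, the complexity of reaching distance $\varepsilon$ is $\int_\varepsilon^D\kappa(r)\,dr/r$, up to constants that depend only on $p$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Thus the exponent of $k$ in \citep{chu} is optimal for $p>2$. For $\alpha=1$, generalized smoothness costs $(L_1D)^2$, in contrast with the exponent $6/5$ of the monotone case.

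\item \textbf{One parameter-free method is optimal throughout.}
The upper bound is attained by an extragradient method that only doubles or halves its stepsize. A poor initial stepsize adds a logarithmic term. PF-AEG can be exponentially slower (Remark~\ref{rem:pfaeg}).

\item \textbf{Constraints and the limits of variance reduction.}
Table~\ref{tab:main} gives nearly matching bounds for constrained problems and finite sums. For unconstrained sums with $\alpha=1$ and $L_1D\ge C\log N$, full evaluation is optimal for reaching accuracy $D/8$, even if all components vanish at the solution (Corollary~\ref{cor:novr}). The bounds also show that the factor $\sqrt N$ is optimal for individually $L$-Lipschitz quasi-sharp sums with $p=2$ and $L/\mu\ge C\sqrt N$.

\item \textbf{A threshold at $\alpha=1$.}
For $\alpha>1$ put $R_c=\int_0^\infty dg/\ell(g)$. Whenever the unconstrained class is nontrivial, its complexity is finite for $D<R_c$ and infinite for $D>R_c$ (Theorem~\ref{th:super}). In minimization, by comparison, gradient descent tolerates every $\alpha<2$ \citep{li}.
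\end{enumerate}

\begin{table}[H]
\centering\small
\caption{The complexity is $\int_\varepsilon^D\Psi(r)\,dr/r$, with $\Psi$ as listed.}\label{tab:main}
\begin{tabular}{lcc}
\toprule
Problem & $0<\alpha<1$ & $\alpha=1$\\
\midrule
Unconstrained, one operator & $A_0+A^{2/(2-\alpha)}$ & $A_0+(L_1r)^2$\\[2pt]
Constrained, $N\ge1$ components & $\sqrt N\,\bigl(A_G+A^{1/(1-\alpha)}\bigr)$ & $\sqrt N\,A_G\,e^{\Theta(L_1r)}$\\[2pt]
Unconstrained, $N\ge2$ components & \multicolumn{2}{c}{$\min\{N\times\text{first row},\ \text{second row}\}$}\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.95\textwidth}\footnotesize
\emph{Notes.} Here $A=L_1\mu^{\alpha-1}r^{\alpha(p-1)-(p-2)}$ and $A_G=(L_0+L_1G^\alpha)/(\mu r^{p-2})$, where $G$ bounds the components on $U^*$. The first row is tight up to constants depending on $p$. The other rows are tight up to constants depending on $p$ and $\alpha$, an additive term $N\log(D/\varepsilon)$, a factor $\log\log(D/\varepsilon)$ when $N\ge2$, and the constant in the exponent when $\alpha=1$. For $N\ge2$ the upper bounds use the problem constants.
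\end{minipage}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:method} and~\ref{sec:vr} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:super} treats $\alpha>1$, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

Norms are Euclidean, $P_U$ is the projection onto $U$, and $\B(u,r)$ is the closed ball. We write $\lip F(u)$ for the infimum of the Lipschitz constants of $F$ over neighborhoods of $u$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

\begin{assumption}\label{a:ell}
The function $\ell:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $\ell(g)/g$ is nonincreasing.
\end{assumption}

This covers $\ell(g)=L_0+L_1g^\alpha$ with $L_0>0$ and $0<\alpha\le1$. It gives
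\begin{equation}\label{eq:ell}
\min\{1,\theta\}\,\ell(g)\le\ell(\theta g)\le\max\{1,\theta\}\,\ell(g),\qquad\theta,g\ge0 .
\end{equation}
Hence $\ell(\mu r^{p-1}\sqrt\kappa)/\kappa$ decreases strictly from $\infty$ to $0$ as $\kappa$ grows, and \eqref{eq:kappa} has a unique solution.

\begin{assumption}\label{a:F}
The operator $F$ is continuous and $\ell$-smooth, $U^*\ne\emptyset$, and \eqref{eq:sharp} holds with $p\ge2$ and $\mu>0$. The starting point $z_0\in U$ satisfies $\dist(z_0,U^*)\le D$.
\end{assumption}

By \eqref{eq:sharp} and continuity, $U^*$ consists of the points $\bar u\in U$ with $\langle F(u),u-\bar u\rangle\ge0$ for all $u\in U$. It is therefore closed and convex.

\begin{assumption}\label{a:sum}
The operator has the form \eqref{eq:sum}. Each $F_i$ is continuous and $\ell$-smooth, and $\|F_i(u^*)\|\le G$ for all $u^*\in U^*$.
\end{assumption}

\begin{assumption}[Nondegeneracy; used only for lower bounds]\label{a:nondeg}
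We have $\kappa(r)\ge C_0$ for all $r>0$, where $C_0\ge4$ is a sufficiently large constant depending only on $p$.
\end{assumption}

An algorithm may know $U$, $z_0$ and all parameters. It adaptively chooses pairs $(i,u)$ with $u\in U$ and receives $F_i(u)$. Other computation is free. Let $\Tc_N$ be the least $T$ such that, for every dimension and every $U$, some randomized algorithm with at most $T$ queries outputs a point within $\varepsilon$ of $U^*$, with probability at least $2/3$, on every instance satisfying Assumptions~\ref{a:F} and~\ref{a:sum}. Define $\Tu_N$ in the same way with $U=\R^m$.

Besides $\kappa$ we use a second condition number. Define $\Gamma$ and, for $a>0$, $\bar\kappa_a$ by
\begin{equation}\label{eq:Gamma}
\int_G^{\Gamma(r)}\frac{dg}{\ell(g)}=r,\qquad\bar\kappa_a(r)=\frac{\ell(\Gamma(ar))}{\mu r^{p-2}} .
\end{equation}
Thus $\Gamma(0)=G$ and $\Gamma'=\ell(\Gamma)$. Under Assumption~\ref{a:ell}, $\Gamma$ is finite everywhere.

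\subsection{Auxiliary Results}

\begin{lemma}\label{lem:local}
Let $\ell$ be positive, continuous and nondecreasing, and let $F$ be continuous on $U$.
\begin{enumerate}[label=(\roman*)]
\item $F$ is $\ell$-smooth if and only if $\lip F(u)\le\ell(\|F(u)\|)$ for all $u\in U$.
\item If $F$ is $\ell$-smooth, $\|F(u^*)\|\le G$ and $\Gamma(r)<\infty$, then on $U\cap\B(u^*,r)$ we have $\|F\|\le\Gamma(r)$, and $F$ is $\ell(\Gamma(r))$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), one direction follows from continuity and the other from subdividing the segment $[u,v]$. Along a unit-speed segment from $u^*$, the function $y=\|F\|$ is Lipschitz and satisfies $y'\le\ell(y)$ almost everywhere. Integrating gives $y\le\Gamma(r)$, and \eqref{eq:smooth} completes (ii).
\end{proof}

Put $g(r)=\mu r^{p-1}\sqrt{\kappa(r)}$ and $\delta(r)=r/\sqrt{\kappa(r)}$. Then \eqref{eq:kappa} reads
\begin{equation}\label{eq:gdelta}
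g(r)\delta(r)=\mu r^p,\qquad\ell(g(r))=g(r)/\delta(r).
\end{equation}
As we shall see, $g(r)$ is the least favorable operator norm at distance $r$, and $\delta(r)$ is the corresponding step length.

\begin{lemma}\label{lem:kappa}
Let Assumption~\ref{a:ell} hold.
\begin{enumerate}[label=(\roman*)]
\item For $\theta\ge1$, the ratios $g(\theta r)/g(r)$ and $\delta(\theta r)/\delta(r)$ lie in $[1,\theta^p]$, and $\kappa(\theta r)/\kappa(r)\in[\theta^{2-p},\theta^2]$.
\item If $F$ is $\ell$-smooth, then $\psi_r(u)=\log\max\{\|F(u)\|,g(r)\}$ is $1/\delta(r)$-Lipschitz.
\item If Assumption~\ref{a:F} holds with $U=\R^m\ne U^*$, then $\kappa(r)>1/4$ for all $r>0$.
\item Assumption~\ref{a:nondeg} implies $\ell(\mu r^{p-1})\ge\sqrt{C_0}\,\mu r^{p-2}$ for all $r\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:gdelta}, $g(r)^2/\ell(g(r))=\mu r^p$. By \eqref{eq:ell}, $g^2/\ell(g)$ grows at least linearly and at most quadratically. So $g(\theta r)/g(r)\in[\theta^{p/2},\theta^p]$, which gives (i).

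Part (ii) follows from $\lip F\le\ell(\|F\|)\le\max\{\|F\|,g(r)\}/\delta(r)$.

For (iii), convexity of $U^*$ provides a point $u$ at distance $r$ from $U^*$. By \eqref{eq:sharp}, $\|F(u)\|\ge g(r)/\sqrt{\kappa(r)}$, while $F$ vanishes on $U^*$. So (ii) gives $-\log\sqrt{\kappa(r)}\le\sqrt{\kappa(r)}$, which fails if $\kappa(r)\le1/4$.

Finally, \eqref{eq:ell} gives $\ell(\mu r^{p-1})\ge\ell(g(r))/\sqrt{\kappa(r)}=\mu r^{p-2}\sqrt{\kappa(r)}$. The case $r=0$ follows by continuity.
\end{proof}

\begin{proposition}\label{prop:closed}
Let $\ell(g)=L_0+L_1g^\alpha$ with $L_0>0$ and $0<\alpha\le1$, and use the notation of Table~\ref{tab:main}. Then $\kappa\asymp A_0+A^{2/(2-\alpha)}$ with absolute constants. If $\alpha<1$, then $\bar\kappa_a\asymp A_G+A^{1/(1-\alpha)}$ with constants depending on $a$ and $\alpha$. If $\alpha=1$, then $\bar\kappa_a=A_Ge^{aL_1r}$.
\end{proposition}

\begin{proof}
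Equation \eqref{eq:kappa} is $\kappa=A_0+A\kappa^{\alpha/2}$. Hence
\[
\max\{A_0,A^{2/(2-\alpha)}\}\le\kappa\le\max\{2A_0,(2A)^{2/(2-\alpha)}\}.
\]
Let $\alpha<1$ and $\Lambda=\ell(\Gamma(r))$. Since $\Gamma(r)\le G+r\Lambda$, we have $\Lambda\le L_0+L_1G^\alpha+L_1r^\alpha\Lambda^\alpha$. Thus $\Lambda\le2(L_0+L_1G^\alpha)+(2L_1r^\alpha)^{1/(1-\alpha)}$. The reverse estimate follows from $\Gamma(r)\ge G$ and $\Gamma(r)^{1-\alpha}\ge(1-\alpha)L_1r$. For $\alpha=1$, the function $\ell(\Gamma)$ solves $y'=L_1y$.
\end{proof}

The next inequality is the usual extragradient estimate.

\begin{lemma}\label{lem:eg}
Let $V$ be closed and convex, $t=P_V(z-\lambda a)$ and $z^+=P_V(z-\lambda b)$. For every $y\in V$,
\[
\|z^+-y\|^2\le\|z-y\|^2-\|z-t\|^2-2\lambda\langle b,t-y\rangle+\lambda^2\|a-b\|^2 .
\]
\end{lemma}

\begin{proof}
Add $\langle z-\lambda b-z^+,y-z^+\rangle\le0$ and $\langle z-\lambda a-t,z^+-t\rangle\le0$, and expand the inner products. Then use $2\lambda\langle a-b,z^+-t\rangle-\|z^+-t\|^2\le\lambda^2\|a-b\|^2$.
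\end{proof}

In the upper bounds we assume $\varepsilon\le D/2$ and use the radii
\begin{equation}\label{eq:radii}
r_j=D(\varepsilon/D)^{j/J},\qquad0\le j\le J=\lceil\log_2(D/\varepsilon)\rceil .
\end{equation}
Their ratios lie in $[\sqrt2,2]$. For $r\in[r_{j+1},r_j]$ we have $\kappa(r_j)\le C\kappa(r)$ and $\bar\kappa_2(r_j)\le\bar\kappa_4(r)$. So sums over $j<J$ are bounded by the corresponding integrals against $dr/r$.

\section{A Parameter-Free Extragradient Method}\label{sec:method}

\subsection{Algorithmic Framework}

Algorithm~\ref{alg:eg} combines the acceptance test of \citet{khobotov} with the doubling and halving rule familiar from \citet{nesterov}. It uses at most two evaluations per iteration. It may reject a step, and rejected steps are counted in all bounds. The contribution of this section is the analysis.

\begin{algorithm}[H]
\caption{Extragradient method with doubling and halving}\label{alg:eg}
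\textbf{Initialization:} Take $z_0\in U$ and any $\lambda_0>0$. For $k=0,1,\dots$:

\textit{Step 1:} Compute $t_k=P_U(z_k-\lambda_kF(z_k))$.

\textit{Step 2:} If $2\lambda_k\|F(t_k)-F(z_k)\|\le\|t_k-z_k\|$, \emph{accept}:
\[
z_{k+1}=P_U(z_k-\lambda_kF(t_k)),\qquad\lambda_{k+1}=2\lambda_k .
\]
Otherwise \emph{reject}: $z_{k+1}=z_k$ and $\lambda_{k+1}=\lambda_k/2$.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{a:ell} and~\ref{a:F} hold, let $\varepsilon\le D/2$, and put $k_0=|\log(\lambda_0\mu D^{p-2})|$. Along Algorithm~\ref{alg:eg}, $\dist(z_k,U^*)$ is nonincreasing. It is at most $\varepsilon$ after the following number of iterations.
\begin{enumerate}[label=(\roman*)]
\item If $U=\R^m$: at most $\displaystyle C\Bigl(k_0+\int_\varepsilon^D\kappa(r)\frac{dr}r\Bigr)$.
\item If $U$ is arbitrary and $\|F\|\le G$ on $U^*$: at most $\displaystyle C\Bigl(k_0+\int_\varepsilon^D(1+\bar\kappa_4(r))\frac{dr}r\Bigr)$.
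\end{enumerate}
\end{theorem}

\begin{proof}
Write $d_k=\dist(z_k,U^*)$ and $s_k=\|t_k-z_k\|$. On an accepted step, Lemma~\ref{lem:eg} and \eqref{eq:sharp} give
\begin{equation}\label{eq:descent}
d_k^2-d_{k+1}^2\ge\tfrac34s_k^2+2\lambda_k\mu\dist^p(t_k,U^*)\ge\min\bigl\{\tfrac3{16}d_k^2,\ 2\lambda_k\mu(d_k/2)^p\bigr\}.
\end{equation}
The second inequality uses $d_k\le s_k+\dist(t_k,U^*)$. Nonexpansiveness of $P_U$ also gives $\|z_{k+1}-z_k\|\le\frac32s_k$. Stage $j$ consists of the consecutive iterations with $r_{j+1}<d_k\le r_j$. Let $n_j$ be their number.

\medskip\noindent\textbf{(i)}
We may assume $U^*\ne\R^m$, so $\kappa>1/4$. In stage $j$ abbreviate $r=r_j$, $\kappa=\kappa(r)$, $g=g(r)$ and $\delta=\delta(r)$. Define
\[
y_k=\frac{\lambda_k\max\{\|F(z_k)\|,g\}}{\delta},\qquad Y_k=3+\log_2y_k .
\]
If $y_k\le1/4$, then $s_k\le\delta/4$. By Lemma~\ref{lem:kappa}(ii), $\lambda_k\ell(\|F\|)\le e^{1/4}y_k\le1/2$ on $[z_k,t_k]$, so the step is accepted. Hence $Y_k>1$ at every rejected step.

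Call an accepted step \emph{productive} if $y_k\ge1/16$. At such a step either $s_k\ge\delta/16$ or $\lambda_k\ge\delta/(16g)=\delta^2/(16\mu r^p)$. In both cases \eqref{eq:descent} shows that $d_k^2$ drops by at least $cr^2/\kappa$. So the stage has at most $C\kappa$ productive steps. At every other accepted step, $Y_k<-1$.

Consequently the update of $\lambda_k$ reduces $|Y_k|$ by one, except at productive steps, where it increases $|Y_k|$ by at most one. The move from $z_k$ to $z_{k+1}$ changes $Y_k$ by at most $\|z_{k+1}-z_k\|/(\delta\log2)$, again by Lemma~\ref{lem:kappa}(ii). By \eqref{eq:descent}, the squared lengths of these moves sum to at most $3r^2$ over the stage. The Cauchy--Schwarz inequality therefore gives
\[
n_j\le|Y_{\rm start}|-|Y_{\rm end}|+C\kappa+C\sqrt{n_j\kappa},
\]
and so
\begin{equation}\label{eq:stage}
n_j/2\le|Y_{\rm start}|-|Y_{\rm end}|+C\kappa(r_j).
\end{equation}
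The same estimate holds for every initial part of the stage, so $n_j$ is finite.

Replacing $r_j$ by $r_{j+1}$ in the definition of $Y$ changes it by at most $2p$, by Lemma~\ref{lem:kappa}(i). At the start, $\psi_D(z_0)-\log g(D)\le\sqrt{\kappa(D)}$ because $F$ vanishes on $U^*$. Also $g(D)/\delta(D)=\mu D^{p-2}\kappa(D)$. Thus $|Y_0|\le C(k_0+\kappa(D))$. Summing \eqref{eq:stage} over $j$ proves (i).

\medskip\noindent\textbf{(ii)}
In stage $j$ put $\Lambda_j=\mu r_j^{p-2}(1+\bar\kappa_2(r_j))$, $y_k=\lambda_k\Lambda_j$ and $Y_k=3+\log_2y_k$. Let $u^*$ be the solution nearest to $z_k$. By Lemma~\ref{lem:local}, $F$ is $\Lambda_j$-Lipschitz on $U\cap\B(u^*,2r_j)$. If $y_k\le1/4$, the identity $u^*=P_U(u^*-\lambda_kF(u^*))$ gives $\|t_k-u^*\|\le2r_j$, so the step is accepted.

By \eqref{eq:descent}, at most $C(1+\bar\kappa_2(r_j))$ accepted steps of the stage have $y_k\ge1/16$. Hence \eqref{eq:stage} holds with $1+\bar\kappa_2(r_j)$ in place of $\kappa(r_j)$. The sequence $\Lambda_j$ is nonincreasing, so all changes of stage together alter $Y$ by at most
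\[
\log_2(\Lambda_0/\Lambda_{J-1})\le pJ+\log_2(1+\bar\kappa_2(D)).
\]
Finally, $|Y_0|\le C(1+k_0+\bar\kappa_2(D))$. Summing over $j$ proves (ii).
\end{proof}

\begin{remark}\label{rem:pfaeg}
Let $F(u)=\operatorname{sign}(u)(e^{|u|}-1)$ on $\R$, so that $L_0=L_1=\mu=\alpha=1$ and $p=2$. Start at a large $z_0=D$ with $\lambda_0=1/F(D)$, the initialization used in the experiments of \citep{chu}. PF-AEG produces $z_1\ge D-1$. Its rule enforces $\lambda_1\le F(z_1)^{-2}$ and $\lambda_{k+1}\le(1+(k+1)^{-2})\lambda_k$, so $\lambda_k\le2F(D-1)^{-2}$ for all $k\ge1$. Each later step has length $O(e^{-D})$, and halving the distance takes $\Omega(e^D)$ iterations. Algorithm~\ref{alg:eg} needs $O(D^2)$.
\end{remark}

\section{Variance Reduction}\label{sec:vr}

\subsection{Algorithmic Framework}

For $N\ge2$ we restart the method of \citet{alacaoglu} on shrinking balls, with known parameters.

\begin{algorithm}[H]
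\caption{One variance-reduced run from $z$ with radius $r$}\label{alg:vr}
\textbf{Initialization:} Set $V=U\cap\B(z,r)$, $\beta=1-1/N$, $\lambda=1/(\sqrt N\,\ell(\Gamma(2r)))$, $K=\lceil4^p\sqrt N\,\bar\kappa_2(r)\rceil$ and $z^0=s^0=z$. For $k=0,\dots,K-1$:

\textit{Step 1:} Compute $\bar z^k=\beta z^k+(1-\beta)s^k$ and $t^k=P_V(\bar z^k-\lambda F(s^k))$.

\textit{Step 2:} Draw $i$ uniformly and compute $z^{k+1}=P_V\bigl(\bar z^k-\lambda[F(s^k)+F_i(t^k)-F_i(s^k)]\bigr)$.

\textit{Step 3:} Set $s^{k+1}=z^{k+1}$ with probability $1/N$, and $s^{k+1}=s^k$ otherwise.

\textbf{Output:} The average $\bar t$ of $t^0,\dots,t^{K-1}$.
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{th:vr}
Let Assumption~\ref{a:ell} hold, $N\ge2$, $\varepsilon\le D/2$ and $J=\lceil\log_2(D/\varepsilon)\rceil$. Then
\begin{align*}
\Tc_N&\le C\log(2J)\int_\varepsilon^D\bigl(N+\sqrt N\,\bar\kappa_4(r)\bigr)\frac{dr}r,\\
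\Tu_N&\le C\log(2J)\int_\varepsilon^D\bigl(N+\min\{N\kappa(r),\sqrt N\,\bar\kappa_4(r)\}\bigr)\frac{dr}r .
\end{align*}
\end{theorem}

\begin{proof}
Suppose that $\dist(z,U^*)\le r$, and let $u^*\in V$ be the nearest solution. Since $V\subseteq\B(u^*,2r)$, Lemma~\ref{lem:local} gives $\lambda^2\|F_i(t^k)-F_i(s^k)\|^2\le(1-\beta)\|t^k-s^k\|^2$. Moreover,
\[
\|\bar z^k-u^*\|^2-\|\bar z^k-t^k\|^2\le\beta\|z^k-u^*\|^2+(1-\beta)\bigl(\|s^k-u^*\|^2-\|s^k-t^k\|^2\bigr).
\]
Put $\Phi_k=\beta\|z^k-u^*\|^2+\|s^k-u^*\|^2$. Step~3 gives $\E\Phi_{k+1}=\E\|z^{k+1}-u^*\|^2+\beta\,\E\|s^k-u^*\|^2$. Lemma~\ref{lem:eg}, unbiasedness and \eqref{eq:sharp} then yield
\[
\E\Phi_{k+1}\le\E\Phi_k-2\lambda\mu\,\E\dist^p(t^k,U^*).
\]
Since $\Phi_0\le2r^2$, the choice of $K$ and the convexity of $\dist(\cdot,U^*)$ give $\E\dist(\bar t,U^*)\le r/4$. Also $\dist(\bar t,U^*)\le2r$ surely.

Average the outputs of $\lceil32\log(10J)\rceil$ independent runs. By convexity and Hoeffding's inequality, this average is within $r/2$ of $U^*$ with probability at least $1-1/(10J)$. Each run makes at most $N+3K$ queries in expectation.

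Apply this procedure successively with $r=r_0,\dots,r_{J-1}$ from \eqref{eq:radii}. Stop if the number of queries exceeds ten times the resulting bound on its expectation. The failure probability is at most $1/5$, which proves the first estimate.

If $U=\R^m$, stage $j$ may instead run Algorithm~\ref{alg:eg} with $\lambda_0=1/(\mu r_j^{p-2})$. By Theorem~\ref{th:upper}(i), this halves the radius with $CN\kappa(r_j)$ queries. Taking the cheaper option in each stage proves the second estimate.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $a>0$ with the following property. Let Assumptions~\ref{a:ell} and~\ref{a:nondeg} hold, let $p\ge2$ and $G\ge0$, and let $\varepsilon\le D/8$. Then
\begin{align}
\Tu_1&\ge c\int_\varepsilon^D\kappa(r)\frac{dr}r,\label{eq:lb1}\\
\Tu_N+N\log\frac D\varepsilon&\ge c\int_\varepsilon^D\min\{N\kappa(r),\sqrt N\,\bar\kappa_a(r)\}\frac{dr}r,&&N\ge2,\label{eq:lb2}\\
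\Tc_N+N\log\frac D\varepsilon&\ge c\int_\varepsilon^D\sqrt N\,\bar\kappa_a(r)\frac{dr}r,&&N\ge1.\label{eq:lb3}
\end{align}
\end{theorem}

The proof uses a chain of hidden vectors, each visible only after its predecessor has been found. This device is standard \citep{nemirovski,woodworth,carmon}, as is the principle that a vector buried in noise takes many samples to locate. The difficulty lies in $\ell$-smoothness. A chain with a large Lipschitz constant is permitted only where the operator is large, and the operator must vanish at the solution. We therefore keep the norm of each chain bounded below, and fade the chain out before it is completed. A smaller chain is then nested inside it.

\subsection{The Hard Instances}

For $b<b'$, let $\pi_{b,b'}$ be the continuous function equal to $1$ on $(-\infty,b]$, equal to $0$ on $[b',\infty)$, and affine in between. In this section the radii are $r_1>\dots>r_J>0$ with $r_{j+1}\le r_j/256$, and $r_{J+1}=0$. Fix even integers $K_j\ge2$ and put $\delta_j=r_j/\sqrt{K_j}$. Write points as
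\[
u=(u_0,X_1,\dots,X_J),\qquad u_0\in\R^2,\qquad X_j=\delta_j(x_{j,1},\dots,x_{j,K_j}),\qquad x_{j,k}\in\R^n .
\]
We call $j$ a \emph{level} and $(j,k)$ a \emph{link}. The starting point is $z_0=0$.

An instance is given by a table of vectors $\xi^i_{j,k}\in\R^n$ of norm $\sqrt N$. Let $v_{j,k}=\frac1N\sum_i\xi^i_{j,k}$. The table is \emph{admissible} if all $\|v_{j,k}\|\le3/2$, which we assume in this subsection. Let $w_j=\delta_j(v_{j,k})_k$, regarded as a vector in the block $X_j$. Put
\[
c_j=w_1+\dots+w_{j-1},\qquad u^*=c_{J+1},\qquad\rho=\|u-u^*\|,\qquad d_j=\|X_j-w_j\|/r_j .
\]
Then $\|w_j\|\le\frac32r_j$ and $\|u^*-c_j\|\le\frac85r_j$. Also, $d_j$ is the root mean square of the numbers $\|x_{j,k}-v_{j,k}\|$. Both $\rho$ and $\|u-c_{j'}\|$, for $j'>j$, are at least $r_jd_j$.

\paragraph{Chains.}
Define gates $\omega_{j,0}=1$ and $\omega_{j,k}=\pi_{1/16,1/2}(\|x_{j,k}-v_{j,k}\|)$. Let $P$ be the projection onto the ball of radius $2$ about the origin of $\R^n$. Let $Q^i_j(u)$ be supported in the block $X_j$, with $k$th entry
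\[
\omega_{j,k-1}\,\bigl(P(x_{j,k})-\xi^i_{j,k}\bigr).
\]
The mean $Q_j=\frac1N\sum_iQ^i_j$ has the same form with $v_{j,k}$ in place of $\xi^i_{j,k}$.

\begin{lemma}\label{lem:chain}
We have $\langle Q_j,u-u^*\rangle\ge\delta_j\|Q_j\|^2$, and $\|Q_j\|\ge1/16$ whenever $d_j\ge1/16$. Moreover,
\[
\|Q_j\|\le4\sqrt{K_j},\qquad\lip Q_j\le C/\delta_j,\qquad\|Q_j^i\|\le3\sqrt{NK_j},\qquad\lip Q^i_j\le C\sqrt N/\delta_j .
\]
\end{lemma}

\begin{proof}
Since $P(v_{j,k})=v_{j,k}$, we have $\langle P(x)-v_{j,k},x-v_{j,k}\rangle\ge\|P(x)-v_{j,k}\|^2$. Together with $\omega\ge\omega^2$, this gives the first claim.

If $d_j\ge1/16$, take the first $k$ with $\|x_{j,k}-v_{j,k}\|\ge1/16$. Then $\omega_{j,k-1}=1$. Either $P(x_{j,k})=x_{j,k}$ or $\|P(x_{j,k})\|=2$, so the $k$th entry has norm at least $1/16$.

Finally, the $k$th entry is bounded and is a Lipschitz function of $x_{j,k-1}$ and $x_{j,k}$ alone. The bounds are of order $1$ for $Q_j$ and of order $\sqrt N$ for $Q_j^i$. Summing squares over $k$ proves the rest.
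\end{proof}

\paragraph{Nesting.}
Define the cutoffs
\[
\chi_j=\pi_{4,8}(\|u-c_j\|/r_j),\qquad h_j=\chi_j\,\pi_{1/8,1/4}(d_j),\qquad b_j=\chi_j\bigl(1-\pi_{1/16,1/8}(d_j)\bigr).
\]
They are $C/r_j$-Lipschitz with an absolute constant. From them we build substitutes for $u^*$ and $\rho$ that reveal nothing about levels not yet reached:
\[
\hat c=\sum_jh_jw_j,\qquad\hat r=r_1+\sum_jh_j(r_{j+1}-r_j),\qquad\hat\rho=\|u-\hat c\|+\hat r .
\]
Let $\B_j=\B(c_j,8r_j)$. On $\B_{j+1}$ we have $d_j\le1/32$ and $\|u-c_j\|\le2r_j$. So the balls are nested, and $h_j=1$ and $b_j=0$ on a neighborhood of $\B_{j+1}$.

The \emph{level of $u$} is the largest $j$ with $u\in\B_j$, or $1$ if there is none. Near a point of level $j$, all $b_{j'}$ with $j'\ne j$ vanish, and
\begin{equation}\label{eq:interp}
\hat c=(1-h_j)c_j+h_jc_{j+1},\qquad\hat r=(1-h_j)r_j+h_jr_{j+1}.
\end{equation}
Hence $\hat c$, $\hat r$ and $\hat\rho$ are Lipschitz with absolute constants. A point of level $j$ lies in the \emph{core} if $\|u-c_j\|\le4r_j$ and $d_j>1/8$. In the core, $b_j=1$ and $r_j/8\le\rho\le6r_j$.

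\begin{lemma}\label{lem:nest}
Everywhere, $\rho/2\le\hat\rho\le22\rho$. Outside the core, $\langle u-\hat c,u-u^*\rangle\ge\rho^2/3$.
\end{lemma}

\begin{proof}
By \eqref{eq:interp}, $\|\hat c-u^*\|\le\frac85\hat r$. Hence $\rho\le\frac85\hat\rho$ and $\hat\rho\le\rho+\frac{13}5\hat r$. In the core, $\hat r\le r_j\le8\rho$.

Outside the core we claim that $\hat r\le\frac5{12}\rho$. If $\|u-c_j\|>4r_j$, this follows from $\rho\ge\frac{12}5r_j$. Otherwise $d_j\le1/8$, so $h_j=1$ and $\hat r=r_{j+1}$. Then either $j=J$ and $\hat r=0$, or $u\notin\B_{j+1}$ and $\rho\ge6r_{j+1}$. The claim gives $\|\hat c-u^*\|\le\frac23\rho$, and both assertions follow.
\end{proof}

\paragraph{The operators.}
With a constant $C_1\ge1$ chosen below, define
\begin{equation}\label{eq:hardF}
F^0=3\cdot2^{p-2}\mu\hat\rho^{\,p-2}(u-\hat c),\qquad g_j=C_1\mu r_j^{p-1}\sqrt{K_j},\qquad F=F^0+\sum_jg_jb_j^2Q_j .
\end{equation}
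By Lemma~\ref{lem:nest},
\begin{equation}\label{eq:base}
\|F^0\|\le C\mu\rho^{p-1},\qquad\lip F^0\le C\mu\rho^{p-2}.
\end{equation}
On $\supp b_j$ we have $d_j\ge1/16$ and $r_j/16\le\rho\le10r_j$.

\begin{lemma}\label{lem:member}
There is $C_1=C_1(p)$ such that $F(u^*)=0$ and $\langle F(u),u-u^*\rangle\ge\mu\rho^p$ for all $u$. If Assumption~\ref{a:nondeg} holds and $K_j\le c\kappa(r_j)$ for all $j$, with $c$ small enough, then $F$ is $\ell$-smooth.
\end{lemma}

\begin{proof}
At $u^*$ we have $\hat c=u^*$ and all $b_j=0$, so $F(u^*)=0$. Each chain makes a nonnegative contribution to $\langle F(u),u-u^*\rangle$. Outside the core, $F^0$ contributes at least $\mu\rho^p$ by Lemma~\ref{lem:nest}. In the core of level $j$, Lemma~\ref{lem:chain} and \eqref{eq:base} give
\[
\langle F(u),u-u^*\rangle\ge g_j\delta_j/256-C\mu\rho^p=C_1\mu r_j^p/256-C\mu\rho^p .
\]
Since $\rho\le6r_j$ there, a large $C_1$ proves the inequality. In particular, $\|F\|\ge\mu\rho^{p-1}$.

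We now verify the criterion of Lemma~\ref{lem:local}(i) at a point of level $j$. If $u\notin\supp b_j$, it follows from \eqref{eq:base} and Lemma~\ref{lem:kappa}(iv), once $C_0$ is large.

Let $u\in\supp b_j$, drop the index $j$, and put $y=\|F(u)\|/g$. We have $g/\delta=C_1\mu r^{p-2}K$ and $r=\delta\sqrt K$, so the product rule gives
\begin{equation}\label{eq:product}
\lip F\le C\mu r^{p-2}K\Bigl(\frac1K+b^2+\frac{b\|Q\|}{\sqrt K}\Bigr).
\end{equation}
The bracket is at most $6$. We show that it is also at most $Cy$. The bound $\|F\|\ge\mu\rho^{p-1}$ gives $K^{-1/2}\le Cy$. Together with \eqref{eq:base}, it also gives $gb^2\|Q\|\le\|F\|+\|F^0\|\le C\|F\|$. Since $1/16\le\|Q\|\le4\sqrt K$, we obtain
\[
b^2\le16b^2\|Q\|\le Cy,\qquad\frac{b\|Q\|}{\sqrt K}\le2b\Bigl(\frac{\|Q\|}{\sqrt K}\Bigr)^{1/2}\le b^2\|Q\|+K^{-1/2}\le Cy .
\]
Thus $\lip F\le C\mu r^{p-2}K\min\{1,y\}$. On the other hand, \eqref{eq:ell}, \eqref{eq:kappa} and $K\le\kappa(r)$ give
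\[
\ell(\|F\|)\ge\ell\bigl(\mu r^{p-1}\sqrt K\bigr)\min\{1,y\}\ge\mu r^{p-2}\sqrt{K\kappa(r)}\,\min\{1,y\}.
\]
The criterion therefore holds when $K\le\kappa(r)/C^2$.
\end{proof}

For sums and constraints, we enlarge the components by a term that does not affect the solution. Given unit vectors $e_1,\dots,e_N$ in the block $u_0\in\R^2$, put
\begin{equation}\label{eq:hardFi}
H=\Gamma(\hat\rho/C_2)+3\cdot2^{p-1}\mu\hat\rho^{\,p-1},\qquad F_i=F^0+\sum_jg_jb_j^2Q_j^i+He_i .
\end{equation}

\begin{lemma}\label{lem:comp}
There are absolute constants $C_2$ and $a'>0$ with the following property. If Assumption~\ref{a:nondeg} holds and $K_j\le c\,\bar\kappa_{a'}(r_j)/\sqrt N$ for all $j$, with $c$ small enough, then each $F_i$ is $\ell$-smooth and $\|F_i(u^*)\|=G$. The operator $F+He_1$ has the same two properties.
\end{lemma}

\begin{proof}
Since $\hat\rho(u^*)=0$, we have $F_i(u^*)=Ge_i$. The chains vanish in the block $u_0$, and $\|F^0\|\le H/2$. Hence $\|F_i\|\ge H/2$ and $\ell(\|F_i\|)\ge\ell(H)/2$. At a point of level $j$,
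\[
\lip F_i\le C\mu\rho^{p-2}+\frac{\lip\hat\rho}{C_2}\,\ell(H)+C\sqrt N\,\mu r_j^{p-2}K_j\,\mathbf 1_{\supp b_j}(u).
\]
Each of the three terms can be made at most $\ell(H)/6$. For the first, use $H\ge\mu\rho^{p-1}$ and Lemma~\ref{lem:kappa}(iv). For the second, take $C_2$ large. For the third, note that $\hat\rho\ge r_j/32$ on $\supp b_j$. There $\ell(H)\ge\mu r_j^{p-2}\bar\kappa_{a'}(r_j)$ with $a'=1/(32C_2)$. The same estimates apply to $F+He_1$.
\end{proof}

We obtain three families of instances satisfying Assumptions~\ref{a:F} and~\ref{a:sum}, provided that $r_1\le D/2$. In each, $U^*=\{u^*\}$ by Lemma~\ref{lem:member}.
\begin{enumerate}[label=(\alph*)]
\item $N=1$, $U=\R^m$, and the operator is $F$. We need $K_j\le c\kappa(r_j)$.
\item $N\ge2$, $U=\R^m$, and the components are \eqref{eq:hardFi}, with the $e_i$ equally spaced on the unit circle. Their mean is $F$. We need $K_j\le c\min\{\kappa(r_j),\bar\kappa_{a'}(r_j)/\sqrt N\}$.
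\item $N\ge1$, $U=\{u_0=0\}$, and the components are \eqref{eq:hardFi} with all $e_i=e_1$. Their mean is $F+He_1$, whose second term is orthogonal to $U$. We need $K_j\le c\,\bar\kappa_{a'}(r_j)/\sqrt N$.
\end{enumerate}

\subsection{Information Analysis}

Draw the $\xi^i_{j,k}$ independently and uniformly from $\{\pm\sqrt{N/n}\}^n$. Let $Z$ be $1/N$ times the sum of $q\le N$ of these vectors. Its coordinates are independent and centered, with variance $q/(Nn)$ and fourth moment at most $3/n^2$. Hence $\E\|Z\|^2=q/N$ and $\operatorname{Var}\|Z\|^2\le3/n$.

For fixed $y$, let $e$ be a unit vector parallel to $y$. Then $\|y-Z\|^2\ge\|Z\|^2-\langle Z,e\rangle^2$, and $\E\langle Z,e\rangle^2\le1/n$. The inequalities of Chebyshev and Markov give
\begin{equation}\label{eq:anti}
\Pr\bigl(\|y-Z\|^2<q/N-\eta\bigr)\le\frac{14}{n\eta^2},\qquad0<\eta<1 .
\end{equation}
Similarly, $\Pr(\|v_{j,k}\|>3/2)\le2/n$.

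\begin{lemma}\label{lem:hide}
Let $T_0=\lceil N/2\rceil\sum_jK_j/2$, and let $n$ be sufficiently large. In each of the three families, for every randomized algorithm making fewer than $T_0$ queries, there is an admissible table on which its output is farther than $r_J/4$ from $u^*$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Treat the output as one more query. We run the algorithm against a simulated oracle that reveals the table gradually. Order the links lexicographically. The links $(j,k)$ with $k\le K_j/2$ become \emph{current} one after another, each for $\lceil N/2\rceil$ queries. When a link becomes current, all entries of all earlier links are revealed.

On a query $(i,u)$ with current link $(j,k)$, the simulator reveals $\xi^i_{j,k}$. It answers by \eqref{eq:hardF} or \eqref{eq:hardFi}, after substituting
\begin{equation}\label{eq:subst}
\omega_{j,k'}=0\quad(k'\ge k),\qquad h_j=0,\qquad b_j=\chi_j,\qquad h_{j'}=b_{j'}=0\quad(j'>j).
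\end{equation}
This answer depends only on revealed entries. So, given the past and the algorithm's random bits, the unrevealed entries remain independent and uniform.

Call the query \emph{blind} if $\|x_{j,k'}-v_{j,k'}\|\ge1/2$ for all $k'\ge k$. At least half of the links of level $j$ have $k'\ge k$, so a blind query has $d_j^2\ge1/8$. It follows that $\rho>r_j/4$, and that $\|u-c_{j'}\|>r_j/4>8r_{j'}$ for $j<j'\le J$. Thus \eqref{eq:subst} holds for the true functions, and the simulated answer is the true one.

When a query is chosen, more than $N/2$ entries of each link $(j,k')$ with $k'\ge k$ are unrevealed. Apply \eqref{eq:anti} with $\eta=1/4$ to their sum, and take a union bound over links and queries. If $n\ge CT_0\sum_jK_j$, then with probability at least $0.9$ the table is admissible and all queries are blind. On this event the simulated and true runs coincide, and the output is farther than $r_J/4$ from $u^*$. Averaging over the table proves the lemma.
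\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Consider those radii $\tilde r_l=256^{-l}D/2$, $l\ge0$, that are at least $4\varepsilon$. There is at least one, and there are at most $C\log(D/\varepsilon)$. Let $m_l$ be the bound on the chain length at radius $\tilde r_l$ in the relevant family (a), (b) or (c). Use as levels the radii with $m_l\ge2$, and take for the chain length the largest even integer not exceeding $m_l$. Lemma~\ref{lem:hide} shows that the complexity is at least
\[
\frac N8\sum_{l:\,m_l\ge2}m_l\ \ge\ \frac N8\sum_lm_l-CN\log\frac D\varepsilon .
\]
In family (a), Assumption~\ref{a:nondeg} ensures that every $m_l\ge2$, so nothing is subtracted.

Every $r\in[\varepsilon,D]$ lies in $[\tilde r_l/1024,2\tilde r_l]$ for some $l$. On that interval, $\kappa(r)\le C\kappa(\tilde r_l)$ and $\bar\kappa_{a'/2}(r)\le C\bar\kappa_{a'}(\tilde r_l)$. So $N\sum_lm_l$ is at least a constant times the corresponding integral, with $a=a'/2$.
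\end{proof}

\subsection{Consequences for $\alpha$-Symmetric Operators}

Theorems~\ref{th:upper}, \ref{th:vr} and~\ref{th:lower}, together with Proposition~\ref{prop:closed}, give Table~\ref{tab:main}. We record two special cases. Let $\ell(g)=L_0+L_1g^\alpha$ with $L_0,L_1>0$ and $0<\alpha\le1$, and put $\gamma=\alpha(p-1)-(p-2)$. Assumption~\ref{a:nondeg} forces $\gamma\ge0$, since otherwise $\kappa(r)\to0$ as $r\to\infty$. Integrating $\kappa$ gives the first case.

\begin{corollary}\label{cor:closed}
Under Assumption~\ref{a:nondeg} and for $\varepsilon\le D/8$, with constants depending only on $p$ and $\alpha$,
\[
\Tu_1\asymp\frac{L_0}\mu\begin{cases}\log(D/\varepsilon),&p=2,\\ \varepsilon^{2-p},&p>2,\end{cases}
\quad+\quad\Bigl(\frac{L_1D^\gamma}{\mu^{1-\alpha}}\Bigr)^{\frac2{2-\alpha}}\begin{cases}1,&\gamma>0,\\ \log(D/\varepsilon),&\gamma=0.\end{cases}
\]
\end{corollary}

\begin{corollary}\label{cor:novr}
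Let $\alpha=1$, $N\ge2$, $G\ge0$ and $\varepsilon=D/8$, and let Assumption~\ref{a:nondeg} hold. If $L_1D\ge C\log N$ for a sufficiently large $C$, then
\[
\Tu_N\asymp N\Bigl(\frac{L_0}{\mu D^{p-2}}+(L_1D)^2\Bigr).
\]
This order is attained by Algorithm~\ref{alg:eg} with full evaluations and $\lambda_0=1/(\mu D^{p-2})$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}(i). Lemma~\ref{lem:kappa}(iv) at $r=1/L_1$ gives $L_0\ge\mu L_1^{2-p}$. With $x=L_1r$, this means $A_0\ge x^{2-p}$, so $\kappa(r)\le CA_0(1+x^p)$. For $r\ge D/8$ we have $ax\ge\log N$, and hence
\[
\bar\kappa_a(r)\ge A_0e^{ax}\ge\sqrt N A_0e^{ax/2}\ge c\sqrt N\,\kappa(r).
\]
Now \eqref{eq:lb2} gives $\Tu_N\ge cN\kappa(D)-N\log8$. The last term is absorbed because $\kappa(D)\ge(L_1D)^2$.
\end{proof}

For $\ell\equiv L$ and $p=2$, estimate \eqref{eq:lb2} gives $\Tu_N\ge c\sqrt N(L/\mu)\log(D/\varepsilon)$ once $L/\mu\ge C\sqrt N$. Every component of these instances is $L$-Lipschitz.

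\section{Superlinear Growth}\label{sec:super}

We now drop Assumptions~\ref{a:ell} and~\ref{a:nondeg}. Let $\ell(g)=L_0+L_1g^\alpha$ with $L_0,L_1>0$ and $\alpha>1$. Take $G=0$ in \eqref{eq:Gamma}. Then $\Gamma$ is convex and blows up at
\[
R_c=\int_0^\infty\frac{dg}{L_0+L_1g^\alpha}<\infty .
\]
We set $\Gamma(r)=\infty$ for $r\ge R_c$. By Lemma~\ref{lem:local}(ii) and \eqref{eq:sharp}, an unconstrained instance with $U^*\ne\R^m$ can exist only if
\begin{equation}\label{eq:nonempty}
\Gamma(r)\ge\mu r^{p-1},\qquad0\le r<R_c .
\end{equation}

\begin{theorem}\label{th:super}
Suppose that \eqref{eq:nonempty} holds, $p\ge2$ and $0<\varepsilon<D$. If $D<R_c$, then $\Tu_1<\infty$. If $D>R_c$, then $\Tu_1=\infty$.
\end{theorem}

\begin{proof}
Let $D<R<R_c$ and $\Lambda=\ell(\Gamma(R))$. Run the extragradient method with the constant stepsize $\lambda=\min\{1/2,(R-D)/D\}/\Lambda$. By induction, $z_k$ and $t_k$ lie within $R$ of the solution nearest to $z_k$, and $F$ is $\Lambda$-Lipschitz on that ball. So \eqref{eq:descent} holds at every step. This bounds the number of steps in terms of the parameters alone.

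Now let $D>R_c$, and fix a number $T$ of queries. Put $R_1=\max\{\varepsilon,R_c,D/2\}$ and choose $R_2\in(R_1,D)$. Let $\eta=1-R_2/D<1/2$ and choose an integer $K\ge\max\{1,T/\eta\}$. On $(\R^n)^K$, take a single chain $Q$ as in Section~\ref{sec:lower}, with $N=1$, radius $D$ and $K$ links. Then $\|u^*\|=D$. Define
\[
V=h\,(u-u^*)+(1-h)Q,\qquad h=\pi_{R_1,R_2}(\rho).
\]
The field $V$ is bounded and Lipschitz. By Lemma~\ref{lem:chain}, both $\langle V,u-u^*\rangle$ and $\|V\|$ are bounded below by positive constants on $\{\rho\ge R_1\}$. So on this set the unit field $\nu=V/\|V\|$ satisfies $\lip\nu\le C'$ and $\langle\nu,u-u^*\rangle\ge c'$. The constants $c',C'>0$ depend on $D,R_1,R_2$ and $K$, but not on $n$ or the table. For a large number $\bar g$, define $F(u^*)=0$ and
\[
F(u)=\min\{\Gamma(\rho),\bar g\}\,\max\{1,\|u\|/(2D)\}^p\,\nu(u),\qquad u\ne u^* .
\]

On $\{\rho<R_1\}$ the operator is radial, with profile $M(\rho)=\min\{\Gamma(\rho),\bar g\}$. We have $M'\le\ell(M)$, and convexity of $\Gamma$ gives $M(\rho)/\rho\le\ell(M(\rho))$. Hence $\lip F\le\ell(\|F\|)$. Quasi-sharpness on this set follows from \eqref{eq:nonempty} if $\bar g\ge\mu D^{p-1}$.

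On $\{\rho\ge R_1\}$ we have $\|F\|\ge\bar g$ and $\lip F\le(C'+p/(2D))\|F\|$. Since $\alpha>1$, this is at most $L_1\|F\|^\alpha$ when $\bar g$ is large. Also $\rho\le3D\max\{1,\|u\|/(2D)\}$, so quasi-sharpness holds there if $c'\bar g\ge\mu(3D)^p$. Thus $F$ satisfies Assumption~\ref{a:F}.

Repeat the simulation of Lemma~\ref{lem:hide}, revealing $v_k$ at the $k$th query. The simulator substitutes $h=0$, $M=\bar g$ and $\omega_{k'}=0$ for $k'\ge k$, and answers arbitrarily if the resulting $V$ is zero. Call the query blind if $\|x_{k'}-v_{k'}\|^2\ge1-\eta$ for all $k'\ge k$. For a blind query with $k\le T+1$, the gates with $k'\ge k$ vanish, and
\[
\rho^2\ge D^2(1-T/K)(1-\eta)\ge R_2^2 .
\]
So the simulated answer is correct. By \eqref{eq:anti}, for large $n$ all $T$ queries and the output are blind with probability at least $0.9$. The output is then at distance at least $R_2>\varepsilon$ from $u^*$. Since $T$ was arbitrary, $\Tu_1=\infty$.
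\end{proof}

\section{Conclusions}\label{sec:conclusion}

For nondegenerate unconstrained quasi-sharp problems with at most linear growth, the scalar equation \eqref{eq:kappa} determines the oracle complexity, and no knowledge of the parameters is needed to attain it. Constraints and cancellation between components can enlarge an operator without helping to locate its solution. This replaces $\kappa$ by $\bar\kappa$ and can remove the benefit of variance reduction. With polynomial growth of order greater than one, no dimension-free guarantee survives beyond the radius $R_c$.

Several questions remain. Our hard instances are nonmonotone and high-dimensional, so they do not settle the monotone finite-sum problem. We do not know whether Theorem~\ref{th:vr} can be matched without knowledge of the parameters. For $\alpha=1$, the constant in the exponent of the constrained bound is undetermined. The range $p<2$, which is nontrivial only under constraints, is not treated here.

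\end{document}
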